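# Integrality Gaps of All Small Linear and Semidefinite Relaxations for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts $n$ pages, one per time slot, and wants to minimize the average waiting time of a known set of requests. Khuller and Kim proved that two linear programming relaxations of this problem have the same value, and their common integrality gap was later shown to be $\Omega(\log n)$. We consider all linear and semidefinite relaxations in which the request multiplicities enter only the objective function. For an absolute constant $\delta>0$, we prove that every such relaxation of size $S\le 2^{n^\delta}$ has integrality gap $\Omega(\log n/\sqrt{\log\log (nS)})$. For polynomial or quasi-polynomial size this is $\Omega(\log n/\sqrt{\log\log n})$. We also prove that the two original relaxations keep a gap of $\Omega(\log n)$ after $n^\delta$ levels of the Lasserre hierarchy. No complexity assumption is used.

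**Key words:** scheduling, broadcasting, integrality gaps, extended formulations, semidefinite programming

## 1 Introduction

A server holds $n$ pages and can transmit one of them in each time slot. Clients ask for pages at times that are known beforehand, and one transmission serves everybody who is waiting for that page. The server wants the average wait to be as short as possible.

Kalyanasundaram, Pruhs and Velauthapillai [10] rounded a flow relaxation, LP1, to get a 3-approximation for a server of speed 3. Gandhi, Khuller, Kim and Wan [8] rounded a different relaxation, LP2, to get a 2-approximation at speed 2. Khuller and Kim [11] then proved that LP1 and LP2 always have the same value, so the change of formulation had gained nothing.

At speed 1, Bansal, Coppersmith and Sviridenko [2] obtained the ratio $\tilde O(\log^2 n)$. Bansal, Charikar, Krishnaswamy and Li [1] improved it to $\tilde O(\log^{3/2}n)$. They also proved an $\Omega(\log n)$ integrality gap for the natural relaxation and, under a complexity assumption, $\Omega(\log^{1/2-\epsilon}n)$ hardness of approximation.

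This leaves the general form of the question of Khuller and Kim. Can some other formulation, with new variables, new cuts or semidefinite constraints, remove the gap? We show that no small one can, as long as the request multiplicities enter only the objective, as they do in LP1 and LP2. In the following table $\delta>0$ is an absolute constant.

| Relaxation | Integrality gap | Source |
|---|---|---|
| LP1 and LP2 | equal, and $\Omega(\log n)$ | [11], [1] |
| Any such LP or SDP of quasi-polynomial size | $\Omega(\log n/\sqrt{\log\log n})$ | Theorem 8 |
| Any such LP or SDP of size at most $2^{n^\delta}$ | $\Omega(\sqrt{\log n})$ | Theorem 8 |
| $n^\delta$ Lasserre levels over LP1 or LP2 | $\Omega(\log n)$ | Theorem 9 |

To our knowledge, these are the first bounds for broadcast scheduling that apply to arbitrary formulations or to the Lasserre hierarchy. They concern worst-case gaps, not equality of values on each instance. We do not know whether the factor $\sqrt{\log\log n}$ is necessary. Extended formulations of other scheduling problems are studied in [16].

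The proofs draw on several earlier ideas. The encoding of orderings by phases separated by long blocked intervals comes from [1]. Accumulating discrepancy down a tree is the mechanism behind the three-permutations example of Newman, Neiman and Nikolov [14], and Franks [7] analyzed that example along a random path.

We also need a lower bound on positive semidefinite (PSD) rank. The approach through low-degree squares is due to Lee, Raghavendra and Steurer [13]. Exponential bounds were recently obtained for matchings [15] and for constraint satisfaction [12, 17], in [17] by means of bounded independence. Our reduction requires a bounded-degree version with an exponentially small shift. We prove that version in Section 6 as a tool, and do not claim exponential PSD rank bounds as new.

## 2 Broadcast Scheduling Problem

There are $n$ pages, and requests arrive at times $0,1,\dots,T$. Our lower bounds need only $T=n$, which we fix from now on. The integer $r^p_t\ge 0$ counts the requests for page $p$ at time $t$. We often treat a batch of identical requests as one request with a *weight*.

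Slot $t$ is the interval $(t-1,t]$. A schedule $\sigma$ puts at most one page in each of the slots $1,\dots,T+n$, and broadcasts every page after time $T$. If $C^p_t$ is the first slot after time $t$ that carries $p$, then
$$\mathrm{cost}(\sigma,r)=\sum_{p,t} r^p_t\,(C^p_t-t).$$
The minimum is denoted $\mathrm{OPT}(r)$. A request $(p,t)$ is *outstanding* at time $\tau$ if $t\le\tau<C^p_t$. Thus the cost is the sum, over integer times, of the outstanding weight.

## 3 Formulations

The integer program behind LP1 has a variable $f_p(t,t')$ saying that $t$ and $t'$ are consecutive broadcasts of $p$. These variables form a unit flow for each page. The program behind LP2 has a variable $y^p_{t'}$ saying that slot $t'$ carries $p$, and a variable $x^p_{tt'}$ saying that $C^p_t=t'$. It requires $x^p_{tt'}\le y^p_{t'}$ and $\sum_{t'>t}x^p_{tt'}=1$.

In both programs, each variable is determined by the broadcast times of one page. Each constraint concerns one page, apart from the slot capacities and the equation in LP1 that fixes the total flow at $n$.

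For general formulations we use the model of Braun, Pokutta and Zink [4]. A *formulation of size $S$* consists of:

- a set $Q$, which is either a polyhedron with $S$ inequalities or an affine section of the cone of $S\times S$ PSD matrices;
- a point $z_\sigma\in Q$ for each schedule $\sigma$;
- an affine function $\varphi_r$ for each request vector $r$, with $\varphi_r(z_\sigma)=\mathrm{cost}(\sigma,r)$ for all $\sigma$.

Its value is $\mathrm{val}(r)=\inf_Q\varphi_r$. Its *integrality gap* is the supremum of $\mathrm{OPT}(r)/\mathrm{val}(r)$ over $r\ne0$, where the ratio is infinite if $\mathrm{val}(r)\le0$. Nothing has to be efficiently computable. LP1 and LP2 are formulations of size $O(n^3)$.

The *PSD rank* of a nonnegative matrix $(M_{ij})$ is the least $R$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for real PSD matrices $A_i,B_j$ of order $R$. It is subadditive, and it is at most one for a nonnegative matrix of rank one.

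**Factorization theorem** ([4, Theorem 3.5]). *If a formulation of size $S$ has $\mathrm{val}(r)\ge v$ for all $r$ in some family, then the matrix $\mathrm{cost}(\sigma,r)-v$, indexed by schedules and members of the family, has PSD rank at most $S+1$.*

## 4 From partitions to requests

Let $U$ be a set of $u$ elements. Let $\mathcal P_1,\dots,\mathcal P_\ell$ be ordered partitions of $U$, each into $N<u$ parts. For $Y\subseteq U$, the *excess* of a part $P$ is $|Y\cap P|-1$. Let $\mathrm{disc}(Y)$ be the largest absolute value of the total excess of a prefix of one of the partitions. A *transversal* is a set for which every excess is zero.

Given a set $F\subseteq U$ of *forbidden* elements, we build a request vector $r_F$. Put
$$J=4\ell,\qquad L_j=u^{j+1},\qquad W=u^{J+1}.$$
Time is divided into phase 1, wall 1, phase 2, wall 2, and so on up to wall $J$. Phase $j$ starts at time $t_j$, with $t_1=0$. It has $N_j=N$ slots if $j$ is odd and $N_j=u-N$ slots if $j$ is even. Wall $j$ has $L_j$ slots. To the $2\ell$ odd phases we assign the $\ell$ ordered partitions and their reversals.

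The elements of $U$ are pages. A request of *class $j$* has weight $W/L_j$. There are three kinds of request.

- **(R1)** Each slot $t$ of wall $j$ has its own new page, with a request of class $j$ at time $t-1$.
- **(R2)** For each $j<J$, each $p\in U$ has a request of class $j+1$ in phase $j$. For even $j$ it arrives at time $t_j$. For odd $j$ it arrives at time $t_j+k-1$, where $p$ lies in the $k$th part of the partition assigned to the phase.
- **(R3)** Each $p\in F$ has a further request of class 2 at time $t_2$.

This uses at most $3W$ pages and $3W$ slots. We assume $n\ge3W$. The support of $r_F$ does not depend on $F$, because every pair $(p,t_2)$ already occurs in (R2).

A transversal $X$ defines a schedule $\sigma_X$ that does not depend on $F$. Each wall page is sent in its own slot. The $k$th slot of an odd phase carries the element of $X$ in the $k$th part. Each even phase carries $U\setminus X$, following a fixed order of $U$ in which every part of $\mathcal P_1$ is consecutive. After wall $J$ the server idles until time $T$, and then sends all pages in a fixed order.

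We write $[\cdot]$ for the indicator of a condition. The schedule $\sigma_X$ has two properties.

*Property 1.* An (R1) request of wall $j$ costs $W/L_j$. An (R2) request costs at most $2W/u$. An (R3) request for $p$ costs at most $W/u+2W[p\in X]$.

*Property 2.* The broadcast times of $p\in U$ depend only on which element of its part in $\mathcal P_1$ belongs to $X$. The times of all other pages, and the set of idle slots, do not depend on $X$.

For Property 1, a request for a page of $U$ in phase $j$ is served by the end of phase $j+1$, so it waits at most $u+L_j\le2L_j$. An (R3) request for $p\notin X$ waits at most $u$. For Property 2, each part $P$ of $\mathcal P_1$ occupies a fixed block of $|P|-1$ slots in an even phase, and a page has only one possible slot in an odd phase.

**Lemma 1.** *The matrix $W(3J+2|X\cap F|)-\mathrm{cost}(\sigma_X,r_F)$, indexed by transversals $X$ and sets $F$, is nonnegative and has PSD rank at most $u+2$.*

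*Proof.* Let $\alpha(X)\le(3J-2)W$ be the total cost of (R1) and (R2). Let $\beta_p(X)$ be the cost of an (R3) request for $p$. The matrix equals
$$\big((3J-2)W-\alpha(X)\big)+\Big(2W-\frac{|F|W}{u}\Big)+\sum_{p\in U}[p\in F]\Big(\frac Wu+2W[p\in X]-\beta_p(X)\Big).$$
By Property 1, these are $u+2$ nonnegative matrices of rank at most one. □

Conversely, any cheap schedule gives a set of small discrepancy.

**Lemma 2.** *If $\mathrm{OPT}(r_F)\le\gamma W$, then some $Y\subseteq U\setminus F$ has $\mathrm{disc}(Y)\le(4J+3)\gamma$.*

*Proof.* Fix a schedule of cost at most $\gamma W$. Among the starting times of the $L_j$ slots of wall $j$ there is one, $\tau_j$, with outstanding weight at most $\gamma W/L_j$. So at most $\gamma$ requests of classes $1,\dots,j$ are outstanding at $\tau_j$.

Let $t\le\tau_j$. Every wall slot in $(t,\tau_j]$ has its own page, requested at time $t$ or later. All but $\gamma$ of these pages are therefore broadcast in $(t,\tau_j]$. Hence
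$$\#\{\text{slots in }(t,\tau_j]\text{ carrying pages of }U\}\le\#\{\text{phase slots in }(t,\tau_j]\}+\gamma.\tag{1}$$

Put $\tau_0=0$, and let $B_j$ be the set of pages of $U$ broadcast in $(\tau_{j-1},\tau_j]$. By (1), $|B_j|\le N_j+\gamma$. For $j<J$, let $A_j\subseteq B_j$ be the set of pages whose (R2) request in phase $j$ is served by time $\tau_j$. A page of $U$ outside $A_j\cup B_{j+1}$ has a request of class $j+1$ outstanding at $\tau_{j+1}$. Thus
$$|A_j\cup B_{j+1}|\ge u-\gamma,\qquad |B_j|+|B_{j+1}|\le u+2\gamma.$$
It follows that $|B_j\setminus A_j|\le3\gamma$ and $|B_j\cap B_{j+1}|\le3\gamma$. So $B_{j+1}$ differs from $U\setminus B_j$ in at most $4\gamma$ elements.

Take $Y=U\setminus(B_2\cup F)$. By (R3), $|F\setminus B_2|\le\gamma$, so $|Y|\ge N-2\gamma$. For odd $j$, chaining the differences above gives
$$|Y\setminus A_j|\le4\gamma|j-2|+3\gamma\le4J\gamma.$$
Apply (1) with $t=t_j+N-k$. It shows that the last $k$ parts of phase $j$ contain at most $k+\gamma$ elements of $A_j$. Their total excess for $Y$ is therefore at most $(4J+1)\gamma$.

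Since reversals were included, this upper bound holds for every prefix and every suffix of every $\mathcal P_i$. A whole partition has total excess $|Y|-N\ge-2\gamma$, so every prefix has excess at least $-(4J+3)\gamma$. □

## 5 Gadgets on a tree

Consider a bipartite graph of maximum degree at most $\Delta$, whose vertices are called *sites* $i$ and *bits* $b$. Let $\Gamma(i)$ be the set of bits adjacent to $i$. The *gadget* of the graph has a *group* of elements for each vertex:

- for a bit $b$, the elements $(b,0)$ and $(b,1)$;
- for a site $i$, the elements $(i,\pi)$ with $\pi\in\{0,1\}^{\Gamma(i)}$.

The groups form one partition. Split the edges into $\Delta$ matchings by König's theorem. Each matching gives another partition, in which, for every matching edge $ib$, the groups of $i$ and $b$ are replaced by
$$P(i,b,\beta)=\{(b,\beta)\}\cup\{(i,\pi):\pi_b\ne\beta\},\qquad \beta\in\{0,1\}.$$
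These $\Delta+1$ partitions have equally many parts, each of size at most $2^\Delta$. Parts of different partitions are regarded as distinct even when they are equal as sets. The word "group" refers to the first partition.

Let $U$ be the union of $\nu$ disjoint copies of the gadget, with the resulting $\Delta+1$ partitions. An assignment $\xi$ to the bits gives a transversal $X(\xi)$: in every copy, take the elements $(b,\xi_b)$ and $(i,\xi|_{\Gamma(i)})$.

To order the partitions, we *place* some of their parts at internal nodes of a complete binary tree of depth $H$. Each part goes to at most one node. We order each partition in three ways, following the preorder, inorder and postorder of the tree. Ties are broken arbitrarily, and unplaced parts come last. This gives $\ell=3(\Delta+1)$ ordered partitions, so $J=12(\Delta+1)$. We take $\mathcal P_1$ to be one of the orderings of the groups.

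For $Y\subseteq U$, let $\mathrm{ex}(v)$ be the total excess of the parts placed at node $v$. For a leaf $w$, put
$$\Psi_Y(w)=\sum_{v\text{ a proper ancestor of }w}\pm\,\mathrm{ex}(v),$$
with the sign $+$ when the path to $w$ turns left at $v$, and $-$ otherwise.

**Lemma 3.** *Suppose every $Y\subseteq U\setminus F$ has a leaf $w$ with $\Psi_Y(w)\ge\psi$. Then*
$$\mathrm{OPT}(r_F)\ge\frac{\psi W}{4(\Delta+1)(4J+3)}.$$

*Proof.* Let Pre, In and Post be the sums of $\mathrm{ex}(v)$ over the nodes that precede $w$ in the three traversals. A node to the left of the path to $w$ occurs in all three sums, and a node to the right occurs in none. An ancestor occurs in Pre and not in Post. It occurs in In exactly when the path turns right there. Hence
$$\Psi_Y(w)=\mathrm{Pre}+\mathrm{Post}-2\,\mathrm{In}.$$
Each of the three sums is the total excess of $\Delta+1$ prefixes, so $\Psi_Y(w)\le4(\Delta+1)\,\mathrm{disc}(Y)$. Now apply Lemma 2. □

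## 6 A matrix of large PSD rank

Let $s$ be a large integer, and put
$$q=2^{s-1},\qquad \theta=9q^{-1/3},\qquad \lambda=(q/3)^{2/3}.$$
A *symbol* is an element of $\Sigma=\{1,\dots,q\}\times\{\pm1\}$, which we identify with $\{0,1\}^s$. All expectations over finite sets are uniform. We begin with a standard random sparse code.

**Lemma 4.** *If $s$ is large enough, then for every positive multiple $m$ of 32 there is a map $c:\{0,1\}^{m/8}\to\Sigma^m$ with the following properties. Each symbol depends on at most $4s$ input bits, and each input bit affects at most $32s$ symbols. For uniform $\xi$, any set of at most $32\theta m$ symbols of $c(\xi)$ is independent and uniform.*

*Proof.* Put $k=m/32$. Take four independent random partitions of the $sm$ output bits into $k$ classes of size $32s$. Give each class its own input bit, and let each output be the sum modulo 2 of the inputs of its four classes.

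A set of $i$ outputs sums identically to zero only if $i$ is even and the set meets at most $i/2$ classes of each partition. For $1\le i\le32\theta sm$ and large $s$, the expected number of such sets is at most
$$\binom{sm}{i}\left[\binom{k}{i/2}\Big(\frac{i}{2k}\Big)^{i}\right]^4\le\Big(\frac{256e^3si}{m}\Big)^i\le(8192e^3s^2\theta)^i\le3^{-i}.$$
These bounds sum to less than one. So for some choice of partitions, any set of at most $32\theta sm$ outputs is linearly independent. □

Fix $s$ once and for all, so large that Lemma 4 holds, $\theta\le1/120$, and $\sum_{i\le16\theta m}\binom mi\le e^{m/60}$ for all $m$.

A *table* is an array $\omega\in\{\pm1\}^{m\times q}$. It *accepts* the symbol $(a,\varepsilon)$ in position $i$ if $\omega_{i,a}=\varepsilon$. Let $M(\xi,\omega)$ be the number of symbols of $c(\xi)$ that $\omega$ does not accept. Call $\omega$ *far* if $M(\xi,\omega)\ge m/4$ for every $\xi$. Hoeffding's inequality and a union bound give
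$$\Pr[\omega\text{ is not far}]\le2^{m/8}e^{-m/8}\le e^{-m/30}.\tag{2}$$

For a finite-dimensional Euclidean space $\mathcal H$, consider the space $L^2(\Sigma^m;\mathcal H)$. We write operators on it through their kernels, as $(Kf)(c)=\mathbb E_{c'}K(c,c')f(c')$. Split each factor $L^2(\Sigma)$ into constants and functions of mean zero. Let $\Pi_i$ be the projection onto the span of the products with exactly $i$ factors of mean zero. This is the component of *degree* $i$. Put $\Lambda=\sum_i\lambda^i\Pi_i$, which is the $m$-fold tensor power of the same operator for $m=1$.

The next lemma controls a weighted Gram matrix one coordinate at a time, as does the smoothing theorem of [15]. Its telescoping step is of the kind used for matrix entropies in [6].

**Lemma 5.** *Let $g$ map tables to PSD operators on $\mathcal H$. For $c\in\Sigma^m$, let $G(c)$ be the mean of $g$ over the tables that accept all symbols of $c$. Then there is a PSD operator $K$ on $L^2(\Sigma^m;\mathcal H)$ with*
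$$K(c,c)=G(c)\ \text{ for all }c,\qquad \operatorname{tr}\big[(\Lambda^{1/2}K\Lambda^{1/2})^{3/2}\big]\le\mathbb E\operatorname{tr}g^{3/2}.$$

*Proof.* We first show that, for PSD $A,B$ and symmetric $D$,
$$\operatorname{tr}A^{3/2}-\operatorname{tr}B^{3/2}-\tfrac32\operatorname{tr}\big(\sqrt B(A-B)\big)\ge\operatorname{tr}\big((A-B)D\big)-\tfrac12\operatorname{tr}\big((\sqrt A+\sqrt B)D^2\big).\tag{3}$$
Put $E=\sqrt A-\sqrt B$ and $C=\sqrt A+\sqrt B$. The left side equals $\operatorname{tr}(\sqrt AE^2)+\frac12\operatorname{tr}(\sqrt BE^2)$, which is at least $\frac12\operatorname{tr}(CE^2)$. Since $A-B=(CE+EC)/2$, inequality (3) follows from $\operatorname{tr}(C(E-D)^2)\ge0$.

Suppose $m=1$. Define
$$\bar G=\mathbb E g=\mathbb E_cG(c),\quad Z=\sqrt{\bar G},\quad \Phi_c=\sqrt{G(c)},\quad D_c=\Phi_c-Z,\quad V=\bar G-(\mathbb E_c\Phi_c)^2.$$
Then $0\preceq V\preceq\bar G$, and $\mathbb E_cD_c^2=V+(\mathbb E_cD_c)^2\succeq V$.

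Let $g_a=\mathbb E[g\mid\omega_1,\dots,\omega_a]$. Apply (3) with $A=g_a$, $B=g_{a-1}$ and $D=D_c$, where $c=(a,\omega_a)$, and take expectations. The third term on the left has mean zero. Given $\omega_a$, the means of $g_a$ and $g_{a-1}$ are $G(c)$ and $\bar G$. By operator concavity of the square root,
$$\mathbb E\big[\sqrt{g_a}+\sqrt{g_{a-1}}\mid\omega_a\big]\preceq\Phi_c+Z.$$
Also $\operatorname{tr}((G(c)-\bar G)D_c)=\operatorname{tr}((\Phi_c+Z)D_c^2)$. Therefore
$$\mathbb E\operatorname{tr}g_a^{3/2}-\mathbb E\operatorname{tr}g_{a-1}^{3/2}\ge\tfrac12\,\mathbb E_{\omega_a}\operatorname{tr}\big((\Phi_c+Z)D_c^2\big)\ge\tfrac12\,\mathbb E_{\omega_a}\operatorname{tr}(ZD_c^2).$$
Summing over $a=1,\dots,q$ gives
$$\mathbb E\operatorname{tr}g^{3/2}\ge\operatorname{tr}\bar G^{3/2}+\tfrac q2\operatorname{tr}(ZV).\tag{4}$$

Let $\Phi$ send $v\in\mathcal H$ to the function $c\mapsto\Phi_cv$, and take $K=\Phi\Phi^*$. Its kernel is $\Phi_c\Phi_{c'}$, so its diagonal is $G$. The nonzero eigenvalues of $\Lambda^{1/2}K\Lambda^{1/2}$ are those of
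$$B=\Phi^*\Lambda\Phi=\bar G+(\lambda-1)V\preceq\lambda\bar G.$$
Operator monotonicity gives $\sqrt B\preceq\sqrt\lambda Z$. By (3) with $A=\bar G$ and $D=0$,
$$\operatorname{tr}B^{3/2}\le\operatorname{tr}\bar G^{3/2}+\tfrac32(\lambda-1)\operatorname{tr}(\sqrt BV)\le\operatorname{tr}\bar G^{3/2}+\tfrac32\lambda^{3/2}\operatorname{tr}(ZV).$$
Since $\frac32\lambda^{3/2}=q/2$, inequality (4) finishes the case $m=1$.

Now let $m>1$. For each value $y$ of the last row of the table, induction gives an operator $K_y$ on $\mathcal H'=L^2(\Sigma^{m-1};\mathcal H)$. Let $\Lambda_0$ be the weight operator on $\mathcal H'$. Apply the case $m=1$, over $\mathcal H'$, to the function $y\mapsto\Lambda_0^{1/2}K_y\Lambda_0^{1/2}$, and call the result $K'$. Put
$$K=(I\otimes\Lambda_0^{-1/2})\,K'\,(I\otimes\Lambda_0^{-1/2}).$$
The diagonal block of $K$ at the last symbol $c_m$ is the mean of $K_y$ over the rows $y$ that accept $c_m$. So $K(c,c)=G(c)$. Finally,
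$$\operatorname{tr}\big[(\Lambda^{1/2}K\Lambda^{1/2})^{3/2}\big]\le\mathbb E_y\operatorname{tr}\big[(\Lambda_0^{1/2}K_y\Lambda_0^{1/2})^{3/2}\big]\le\mathbb E\operatorname{tr}g^{3/2}.\qquad\square$$

**Lemma 6.** *Let $0<\eta\le1$. Let $R$ be the PSD rank of the matrix $M(\xi,\omega)-\eta$, indexed by all $\xi$ and all far $\omega$. Then $R+1\ge\eta\,e^{\theta m}/(m+1)^3$.*

*Proof.* Put $\zeta=(m+1)^3e^{-\theta m}$. We may assume $16\theta m\ge1$, since otherwise the claim is trivial.

Write $M(\xi,\omega)-\eta=\operatorname{tr}(A_\xi\,g(\omega))$ with PSD factors of order $R$. We first rescale the factors (compare [5]). Restrict to the span of the ranges of the $A_\xi$, and take a convex combination of the $A_\xi$ of largest determinant. Apply a congruence to the $A_\xi$, and the inverse congruence to $g$, so that this combination becomes $I$. Maximality gives $\operatorname{tr}(A_\xi-I)\le0$, so $\operatorname{tr}A_\xi\le R$. Also $\operatorname{tr}g(\omega)$ is an average of matrix entries, so it is at most $m$. Set $g(\omega)=0$ when $\omega$ is not far.

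Take $G$ and $K$ from Lemma 5. The Frobenius norm is at most the Schatten $3/2$-norm, so
$$\|\Pi_iK\Pi_j\|_F\le m\lambda^{-(i+j)/2}.$$
Let $G_{ij}(c)=(\Pi_iK\Pi_j)(c,c)$. This function has degree at most $i+j$, and $G=\sum_{i,j}G_{ij}$. For matrix-valued functions write $\|f\|^2=\mathbb E_c\|f(c)\|_F^2$.

The scalar kernel of $\Pi_i$ satisfies $\mathbb E_{c'}\Pi_i(c,c')^2=d_i$, where $d_i=\binom mi(2q-1)^i$. Moreover,
$$G_{ij}(c)=\mathbb E_{c'}\,\Pi_i(c,c')\,(\Pi_iK\Pi_j)(c',c).$$
Cauchy–Schwarz gives $\|G_{ij}\|\le\sqrt{d_i}\,\|\Pi_iK\Pi_j\|_F$, and the same holds with $d_j$. Hence
$$\|G_{ij}\|\le m\,(d_i\lambda^{-2i})^{1/4}(d_j\lambda^{-2j})^{1/4}.$$
Since $2q/\lambda^2\le\theta$, we have
$$d_i\lambda^{-2i}\le\binom mi\theta^i\le\min\{e^{\theta m},\,e^{e\theta m-i}\}.$$
So $\|G_{ij}\|\le me^{-\theta m}$ whenever $\max(i,j)>8\theta m$.

Let $G'=\sum_{i,j\le8\theta m}G_{ij}$. Then $\|G-G'\|\le\zeta$, and $G'$ has degree at most $16\theta m$. Its values are PSD, because it is the diagonal of a compression of $K$.

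Let $G^\flat$ be the projection of $G$ onto degrees at most $16\theta m$. Then $\|G^\flat-G'\|\le\zeta$. The function $\|G^\flat(c)-G'(c)\|_F^2$ has degree at most $32\theta m$, so by Lemma 4 it has the same mean on $c(\xi)$ as on uniform $c$. Since $\operatorname{tr}(A_\xi G'(c))\ge0$ and $\|A_\xi\|_F\le R$, we obtain
$$\mathbb E_\xi\operatorname{tr}\big(A_\xi\,G^\flat(c(\xi))\big)\ge-R\zeta.\tag{5}$$

We now bound the same quantity from above, using a truncated likelihood ratio as in [3]. For $c_i=(a_i,\varepsilon_i)$ put $\chi_i=\varepsilon_i\omega_{i,a_i}$. Then $G(c)=\mathbb E_\omega[g(\omega)\prod_i(1+\chi_i)]$. Each $\chi_i$ has mean zero as a function of $c_i$, so
$$G^\flat(c)=\mathbb E_\omega[g(\omega)\,\mu],\qquad \mu=\sum_{|I|\le16\theta m}\ \prod_{i\in I}\chi_i.$$
Fix $c=c(\xi)$. The $\chi_i$ are independent uniform signs as functions of $\omega$, and $M=\sum_i(1-\chi_i)/2$. Therefore $\mathbb E_\omega[\mu(M-\eta)]=-\eta$ and $\mathbb E_\omega\mu^2\le e^{m/60}$. By (2) and Cauchy–Schwarz,
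$$\operatorname{tr}\big(A_\xi G^\flat(c(\xi))\big)=\mathbb E_\omega\big[\mu\,(M-\eta)\,[\omega\text{ far}]\big]\le-\eta+me^{-m/120}\le-\eta+\zeta.$$
Together with (5), this gives $\eta\le(R+1)\zeta$. □

## 7 The gap of every small formulation

We use the gadget of the code in Lemma 4. Its sites are the $m$ symbol positions, each adjacent to the input bits it depends on, and $\Delta=32s$. The gadget has $9(\Delta+1)m/8$ parts in all. Let $h$ be the least integer such that $2^h$ is at least this number.

Take a tree of depth $H\ge2h$. For every node $v$ of depth less than $H-h$, make one copy of the gadget and place its parts at distinct nodes exactly $h$ levels below $v$. Each node receives at most one part. There are $\nu<2^{H-h}$ copies, and $u\le2^{H+\Delta}$.

An element $(i,\pi)$ determines a symbol in position $i$. For a table $\omega$, let $F_\omega$ consist of those elements, in all copies, whose symbol $\omega$ does not accept. Then
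$$|X(\xi)\cap F_\omega|=\nu M(\xi,\omega).\tag{6}$$

**Lemma 7.** *If $\omega$ is far, then $\mathrm{OPT}(r_{F_\omega})=\Omega(WH/\sqrt h)$.*

*Proof.* Let $Y\subseteq U\setminus F_\omega$, and consider one copy. Put $\xi_b=0$ if $(b,0)\in Y$, and $\xi_b=1$ otherwise. Suppose the group of site $i$ and all parts $P(i,b,0)$ have excess zero. Then $Y$ contains exactly one element $(i,\pi)$, and $\pi=\xi|_{\Gamma(i)}$. This element is not forbidden, so $\omega$ accepts the $i$th symbol of $c(\xi)$.

Since $\omega$ is far, at least $m/4$ parts of the copy have nonzero excess. They occupy a fraction at least $1/(9(\Delta+1))$ of the $2^h$ nodes available to the copy.

Start at any node of depth at most $H-2h$ and walk down $2h$ steps at random. Let $\psi$ be the sum of the terms $\pm\mathrm{ex}(v)$ collected on the way. It is a sum of martingale differences, each bounded by $2^\Delta$. So $\mathbb E\psi=0$, and Azuma's inequality gives $\mathbb E\psi^4=O(h^2)$.

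Each of the levels $h,\dots,2h-1$ below the starting node is a union of complete sets of nodes available to copies. Therefore
$$\mathbb E\psi^2\ge\frac{h}{9(\Delta+1)}.$$
By Hölder's inequality, $\mathbb E|\psi|\ge(\mathbb E\psi^2)^{3/2}/(\mathbb E\psi^4)^{1/2}=\Omega(\sqrt h)$. As the mean is zero, some walk has $\psi\ge\frac12\mathbb E|\psi|$.

Concatenate $\lfloor H/(2h)\rfloor$ such walks, starting from the root. Finish at a leaf by choosing turns whose terms are nonnegative. This leaf $w$ has $\Psi_Y(w)=\Omega(H/\sqrt h)$, and Lemma 3 applies. □

**Theorem 8.** *There is an absolute constant $\delta>0$ such that, for all large $n$ and all $S\le2^{n^\delta}$, every linear or semidefinite formulation of size at most $S$, in the sense of Section 3, has integrality gap*
$$\Omega\left(\frac{\log n}{\sqrt{\log\log(nS)}}\right).$$
*The bound holds on a family of request vectors that depends only on $n$ and $S$. These vectors have a common support and entries at most $n$.*

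*Proof.* Let $H$ be the largest integer with $3\cdot2^{(H+\Delta)(J+1)}\le n$. Then $3W\le n$, and $H=(\log_2n)/(J+1)-O(1)$. Let $m$ be the least positive multiple of 32 with
$$\frac{e^{\theta m}}{(m+1)^3}>2n(S+n+4).\tag{7}$$
Then $m=O(\log(nS))$ and $h\le\log_2\log_2(nS)+O(1)$. With $\delta=1/(4(J+1))$, we have $2h\le H$ for large $n$, so the construction applies.

Suppose $\mathrm{val}(r_{F_\omega})\ge(3J+1)W$ for every far $\omega$. By the factorization theorem, the matrix
$$\mathrm{cost}(\sigma_{X(\xi)},r_{F_\omega})-(3J+1)W$$
has PSD rank at most $S+1$. Add the matrix of Lemma 1. By (6), the sum is
$$2\nu W\Big(M(\xi,\omega)-\frac1{2\nu}\Big),$$
and its PSD rank is at most $S+u+3$. Since $u,\nu\le n$, Lemma 6 with $\eta=1/(2\nu)$ contradicts (7).

So some far $\omega$ has $\mathrm{val}(r_{F_\omega})<(3J+1)W$. As $J$ is a constant, Lemma 7 shows that the gap is $\Omega(H/\sqrt h)$. □

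Because the support is common, the theorem remains true when the formulation may be tailored to the set of requested pairs $(p,t)$. Only the multiplicities must be confined to the objective.

## 8 Lasserre relaxations of the two formulations

A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $D$ in some $0/1$ variables, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le D/2$.

The level-$d$ Lasserre relaxation of a $0/1$ program minimizes the pseudo-expectation of the objective. It ranges over pseudo-expectations of degree $2d+2$ with $\tilde{\mathbb E}[f^2g]\ge0$ for every constraint $g\ge0$ and every $f$ of degree at most $d$. An equation counts as two inequalities.

We use the lower bound for Tseitin formulas on expanders.

**Grigoriev's theorem** ([9]). *There are constants $\Delta\ge2$ and $\kappa>0$ such that, for every large $k$, there exist:*

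- *a graph with at most $k$ vertices and maximum degree at most $\Delta$;*
- *vertex charges in $\{0,1\}$ with odd sum;*
- *a pseudo-expectation of degree at least $\kappa k$ on the edge variables $\xi$.*

*For every vertex, this pseudo-expectation gives value zero to the indicator of each assignment to the incident edges whose parity differs from the charge.*

**Theorem 9.** *There is an absolute constant $\delta>0$ such that, for all large $n$, the level-$\lfloor n^\delta\rfloor$ Lasserre relaxations of LP1 and LP2 both have integrality gap $\Omega(\log n)$.*

*Proof.* Apply Grigoriev's theorem with $k=2^H$. Form the gadget whose sites are the vertices and whose bits are the edges. Let $F$ consist of the elements $(i,\pi)$ for which the parity of $\pi$ differs from the charge of $i$.

Make one copy for each internal node $v$ of the tree of depth $H$. Place at $v$ all parts $P(i,b,0)$ of that copy, together with the groups of the vertices of charge 1. Then $u=O(4^H)$, so we can choose $H=\Theta(\log n)$ with $3W\le n$.

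Let $Y\subseteq U\setminus F$, and count how many of the parts placed at $v$ contain a given element of its copy. An element $(b,0)$ lies in two of them, and $(b,1)$ lies in none. For $(i,\pi)$ the count is the number of ones in $\pi$ plus the charge of $i$, which is even unless the element is forbidden. The number of parts placed at $v$ is twice the number of edges plus the total charge, which is odd.

Thus $\mathrm{ex}(v)$ is odd at every internal node. Turning left when it is positive and right when it is negative leads to a leaf with $\Psi_Y\ge H$. By Lemma 3, $\mathrm{OPT}(r_F)=\Omega(WH)$.

To build a Lasserre solution, replace each variable of either program by its value in the schedule $\sigma_{X(\xi)}$. By Property 2, this is a $0/1$-valued function of at most $\Delta$ bits of $\xi$. The slack of a constraint on one page is a nonnegative function of at most $\Delta$ bits. The other constraints have constant nonnegative slack. So every slack is the square of a function of degree at most $\Delta$. Composing this substitution with Grigoriev's functional gives a feasible solution at every level $d$ with $(2d+2)\Delta\le\kappa k$. This allows $d=n^{\Omega(1)}$.

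For each request, its bound in Property 1 minus its cost is again a nonnegative function of at most $\Delta$ bits, and so has nonnegative pseudo-expectation. Summing over the requests,
$$\tilde{\mathbb E}\,\mathrm{cost}(\sigma_{X(\xi)},r_F)\le3JW+2W\,\tilde{\mathbb E}\,|X(\xi)\cap F|=3JW.$$
The gap is therefore $\Omega(H)=\Omega(\log n)$. □

## References

1. N. Bansal, M. Charikar, R. Krishnaswamy, and S. Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. In *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.
2. N. Bansal, D. Coppersmith, and M. Sviridenko. Improved approximation algorithms for broadcast scheduling. *SIAM Journal on Computing* 38, 2008.
3. B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016.
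4. G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. arXiv:1410.8816.
5. J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153, 2015.
6. R. Y. Chen and J. A. Tropp. Subadditivity of matrix φ-entropy and concentration of random matrices. *Electronic Journal of Probability* 19, 2014.
7. C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102.
8. R. Gandhi, S. Khuller, Y. Kim, and Y-C. Wan. Algorithms for minimizing response time in broadcast scheduling. In *Proc. 9th Conference on Integer Programming and Combinatorial Optimization*, LNCS 2337, 425–438, 2002.
9. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259, 613–622, 2001.
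10. B. Kalyanasundaram, K. Pruhs, and M. Velauthapillai. Scheduling broadcasts in wireless networks. In *Proc. European Symposium on Algorithms*, LNCS 1879, 290–301, 2000.
11. S. Khuller and Y. Kim. Equivalence of two linear programming relaxations for broadcast scheduling. *Operations Research Letters* 32, 2004.
12. P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
13. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symposium on Theory of Computing*, 2015.
14. A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In *Proc. 53rd IEEE Symposium on Foundations of Computer Science*, 253–262, 2012.
15. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.
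16. H. R. Tiwary, V. Verdugo, and A. Wiese. On the extension complexity of scheduling. arXiv:1902.10271.
17. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.
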